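# A short proof of strong convergence of a hybrid method for variational inequalities and fixed points of single-valued and multi-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Onjai-uea and Phuengrattana for a hybrid method in Hilbert spaces. The method seeks a common solution, assumed to exist, of three finite families of problems: fixed point problems for continuous $k$-strictly pseudononspreading mappings, fixed point problems for quasi-nonexpansive Lipschitzian multi-valued mappings that are single-valued at their common fixed points, and variational inequalities for inverse strongly monotone mappings. The proof uses only the characterization of the metric projection and the variance identity for convex combinations. It covers every relaxation parameter $0<\lambda\le 1-k$, while the original argument needs $0<\lambda<1-k$. The original statement is printed with $0<\lambda<1$, and we show that it is false for each $\lambda\in(1-k,1)$.

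**MSC:** 47H09; 47H10; 47J25

**Keywords:** shrinking projection method; strictly pseudononspreading mappings; multi-valued mappings; variational inequalities; Hilbert spaces

## 1 Introduction

Throughout, $X$ is a real Hilbert space and $D\subset X$ is nonempty, closed and convex. We write $CB(D)$ for the collection of nonempty closed bounded subsets of $D$, and $H$ for the Hausdorff metric on it. For $T:D\to CB(D)$, put $F(T)=\{x\in D:x\in Tx\}$. We call $T$

(i) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $H(Tx,Tp)\le\|x-p\|$ whenever $x\in D$ and $p\in F(T)$;

(ii) *$L$-Lipschitzian* if $H(Tx,Ty)\le L\|x-y\|$ whenever $x,y\in D$.

Let $k\in[0,1)$. Following Osilike and Isiogugu [1], we call $t:D\to D$ *$k$-strictly pseudononspreading* if, for all $x,y\in D$,
$$\|tx-ty\|^2\le\|x-y\|^2+k\|(x-tx)-(y-ty)\|^2+2\langle x-tx,y-ty\rangle. \tag{1.1}$$
Its fixed point set is $F(t)$. For $\phi>0$, a mapping $B:D\to X$ is *$\phi$-inverse strongly monotone* if $\langle x-y,Bx-By\rangle\ge\phi\|Bx-By\|^2$ on $D\times D$. The solution set of its variational inequality is
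$$VI(D,B)=\{u\in D:\langle Bu,v-u\rangle\ge0\text{ for all }v\in D\}.$$

In 1999, Atsushiba and Takahashi [2] combined finitely many mappings into one, the $W$-mapping. In 2009, Kangtunyakarn and Suantai [3] gave the following more general construction. Call triples $\delta_j=(\delta_1^j,\delta_2^j,\delta_3^j)$, $1\le j\le N$, *admissible* if each has nonnegative entries with sum $1$, and
$$\delta_1^j>0\quad\text{for all }j,\qquad \delta_1^j<1\quad\text{for }j<N.$$
Given $A_1,\dots,A_N:D\to D$, put
$$V_0=I,\qquad V_j=\delta_1^jA_jV_{j-1}+\delta_2^jV_{j-1}+\delta_3^jI. \tag{1.2}$$
Then $V_N$ is the *$S$-mapping* generated by these data. The *$W$-mapping* is the case $\delta_j=(\beta_j,0,1-\beta_j)$, where $0<\beta_j<1$ for $j<N$ and $0<\beta_N\le1$. The papers [2, 3] concern nonexpansive mappings; for nonspreading mappings, see [4].

In 2015, Onjai-uea and Phuengrattana [5, Theorem 3.2] inserted both constructions into the shrinking projection method of Takahashi, Takeuchi and Kubota [6], in order to solve problems for the three classes of mappings above simultaneously. Their proof has six steps. It rests on eleven preliminary lemmas, among them the fixed point lemma of [3] for $S$, and on a separate analysis of $W$.

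Several general results are closely related. Chancelier [7] treated shrinking projections for nested averages of nonexpansive mappings. Bauschke, Chen and Wang [8, Lemma 1.2 and Theorem 1.3] used a Cauchy sequence argument to reduce convergence of shrinking projections to a closedness property, which must then be verified for the method at hand. Cegielski, Reich and Zalas [9] developed a calculus of such properties for convex combinations and products of strongly quasi-nonexpansive operators.

**Question A** Can the theorem of [5] be proved directly, without separate theories for its different mappings and without such a calculus?

We show that it can. One inequality bounds the spread of a convex combination about its mean. It shows that the iteration is well defined, and it also forces every term with weight bounded away from zero to share the limit of the iterates, whether the term is single-valued or multi-valued. One short lemma then handles $W$ and $S$ together, by looking at the first mapping that moves a given point. We need no result on closedness or convexity of fixed point sets, no conversion of fixed point problems into variational inequalities, and no strong quasi-nonexpansiveness.

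The ingredients are classical. The Cauchy argument in Step 2 below is the one in [5, 8]. Strict convexity is the usual tool for $W$- and $S$-mappings [2, 3, 5]. Estimate (3.3) is the known averaging lemma for demicontractive mappings; see [10]. Inequalities related to Lemma 2.1 appear in [7, Lemma 12] and [9, Fact 2.7].

One correction is unavoidable. Theorem 3.2 of [5] is printed with a parameter $\lambda\in(0,1)$, but its proof invokes [5, Lemma 3.1], which assumes $\lambda<1-k$. We prove the theorem for $0<\lambda\le1-k$, and Example 5.1 refutes it for every remaining value of $\lambda$.

## 2 Preliminaries

The only result we quote is the projection theorem (see [11, Chapter 3]). If $C\subset X$ is nonempty, closed and convex, then every $x\in X$ has a unique nearest point $P_Cx$ in $C$, characterized among the points of $C$ by
$$\langle x-P_Cx,v-P_Cx\rangle\le0\quad\text{for all }v\in C. \tag{2.1}$$
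Adding two instances of (2.1) gives $\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle$, so $P_C$ is nonexpansive. Expanding $\|v-x\|^2$ about $P_Cx$ gives
$$\|v-P_Cx\|^2\le\|v-x\|^2-\|P_Cx-x\|^2\quad\text{for all }v\in C. \tag{2.2}$$
For $u\in D$ and $\eta>0$, taking $x=u-\eta Bu$ in (2.1) gives
$$P_D(u-\eta Bu)=u\iff u\in VI(D,B). \tag{2.3}$$

**Lemma 2.1** *Let $v=\sum_i c_iw_i$ be a finite convex combination in $X$, and let $p\in X$. Then*
$$\sum_i c_i\|w_i-v\|^2=\sum_i c_i\|w_i-p\|^2-\|v-p\|^2.$$
*In particular, if $\|w_i-p\|\le r$ for all $i$, the left side is at most $r^2-\|v-p\|^2$.*

*Proof* Expand $\|(w_i-v)+(v-p)\|^2$, multiply by $c_i$ and sum. The cross terms cancel because $\sum_i c_i(w_i-v)=0$. □

## 3 Main results

We begin with the lemma that serves for both $W$ and $S$.

**Lemma 3.1** *Let $p\in D$, and let $A_1,\dots,A_N:D\to D$ satisfy $\|A_jx-p\|\le\|x-p\|$ for all $x\in D$. Define $V_N$ by* (1.2) *with admissible triples. Then, for every $x\in D$:*

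(i) $\|V_Nx-p\|\le\|x-p\|$;

(ii) *if $V_Nx=x$, then $A_jx=x$ for all $j$.*

*Proof* Put $v_j=V_jx$ and $r=\|x-p\|$. The triangle inequality gives
$$\|v_j-p\|\le(1-\delta_3^j)\|v_{j-1}-p\|+\delta_3^j\,r. \tag{3.1}$$
Since $v_0=x$, induction proves (i).

For (ii), suppose that some $A_j$ moves $x$, and let $m$ be the first such index. Then $v_{m-1}=x$, so
$$v_m=\delta_1^mA_mx+(1-\delta_1^m)x\ne x.$$
If $m=N$, this says that $V_Nx\ne x$. If $m<N$, Lemma 2.1 gives
$$r^2-\|v_m-p\|^2\ge(1-\delta_1^m)\|x-v_m\|^2>0.$$
As every $\delta_3^j<1$, inequality (3.1) carries $\|v_j-p\|<r$ from $j=m$ up to $j=N$. Again $V_Nx\neq x$. □

**Theorem 3.2** *Let $D$ be a nonempty closed convex subset of a real Hilbert space $X$. For $i=1,\dots,N$, assume that*

- *$t_i:D\to D$ is continuous and $k$-strictly pseudononspreading;*
- *$T_i:D\to CB(D)$ is quasi-nonexpansive and $L$-Lipschitzian, with $T_ip=\{p\}$ for $p\in\bigcap_{j=1}^NF(T_j)$;*
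- *$B_i:D\to X$ is $\phi_i$-inverse strongly monotone.*

*Suppose that $\mathcal F=\bigcap_{i=1}^N\bigl(F(t_i)\cap F(T_i)\cap VI(D,B_i)\bigr)$ is nonempty. Fix $0<\lambda\le1-k$ and $0<\eta\le2\min_i\phi_i$, and put*
$$R_i=P_D\bigl(I-\lambda(I-t_i)\bigr),\qquad G_i=P_D(I-\eta B_i).$$
*Let $W$ be a $W$-mapping generated by $R_1,\dots,R_N$ and $S$ an $S$-mapping generated by $G_1,\dots,G_N$, both with admissible coefficients. Starting from $x_1\in C_1=D$, define*
$$\begin{aligned}
y_n&=\alpha_n^{(1)}x_n+\alpha_n^{(2)}Wx_n+\alpha_n^{(3)}Sx_n,\\
z_n&=\gamma_n^{(0)}y_n+\sum_{i=1}^N\gamma_n^{(i)}q_n^{(i)},\qquad q_n^{(i)}\in T_iy_n,\\
C_{n+1}&=\{v\in C_n:\|z_n-v\|\le\|y_n-v\|\le\|x_n-v\|\},\\
x_{n+1}&=P_{C_{n+1}}x_1.
\end{aligned} \tag{3.2}$$
*Here the first two lines are convex combinations and, for some constants $a,b>0$ and all $n$,*

(i) $\alpha_n^{(2)},\alpha_n^{(3)}\ge a$;

(ii) $\gamma_n^{(1)},\dots,\gamma_n^{(N)}\ge b$.

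*Then the iteration is well defined, $\mathcal F$ has a unique point $P_{\mathcal F}x_1$ nearest to $x_1$, and $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ all converge to this point in norm.*

*Proof* There are three steps.

*Step 1. The iteration is well defined, and $\mathcal F\subset C_n$ for all $n$.*

Let $p\in\mathcal F$ and $x\in D$. Since $D$ is convex, the projection in $R_i$ is redundant: $R_ix=(1-\lambda)x+\lambda t_ix$. By Lemma 2.1, and then (1.1) with $y=p$,
$$\begin{aligned}
\|R_ix-p\|^2&=(1-\lambda)\|x-p\|^2+\lambda\|t_ix-p\|^2-\lambda(1-\lambda)\|x-t_ix\|^2\\
&\le\|x-p\|^2-\lambda(1-k-\lambda)\|x-t_ix\|^2\le\|x-p\|^2.
\end{aligned} \tag{3.3}$$
By (2.3) we have $G_ip=p$, so
$$\begin{aligned}
\|G_ix-p\|^2&\le\|x-p-\eta(B_ix-B_ip)\|^2\\
&\le\|x-p\|^2-\eta(2\phi_i-\eta)\|B_ix-B_ip\|^2\le\|x-p\|^2.
\end{aligned}$$
By Lemma 3.1(i), $Wx$ and $Sx$ therefore lie within distance $\|x-p\|$ of $p$. So does every $q\in T_ix$, because $T_ip=\{p\}$ gives $\|q-p\|\le H(T_ix,T_ip)\le\|x-p\|$. Whenever $x_n$ is defined, we have $y_n\in D$, and Lemma 2.1 yields
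$$\begin{aligned}
a\bigl(\|Wx_n-y_n\|^2+\|Sx_n-y_n\|^2\bigr)&\le\|x_n-p\|^2-\|y_n-p\|^2,\\
b\sum_{i=1}^N\|q_n^{(i)}-z_n\|^2&\le\|y_n-p\|^2-\|z_n-p\|^2.
\end{aligned} \tag{3.4}$$
The left sides are nonnegative, so $p\in C_n$ implies $p\in C_{n+1}$. After squaring, the two inequalities defining $C_{n+1}$ are affine in $v$. By induction, every $C_n$ is closed, convex and contains $\mathcal F$, and every $x_n=P_{C_n}x_1$ is defined.

*Step 2. The three sequences have a common limit $u$.*

By (2.2),
$$\|v-x_n\|^2\le\|v-x_1\|^2-\|x_n-x_1\|^2\quad\text{for all }v\in C_n. \tag{3.5}$$
Taking $v\in\mathcal F$ shows that $\|x_n-x_1\|$ is bounded. Taking $v=x_m$ with $m\ge n$ shows first that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. The limit $u$ of $\{x_n\}$ belongs to every $C_{n+1}$, so
$$\|z_n-u\|\le\|y_n-u\|\le\|x_n-u\|\to0.$$

*Step 3. The limit is $P_{\mathcal F}x_1$.*

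By Step 2, the right sides of (3.4) tend to $0$. Hence $Wx_n$, $Sx_n$ and all the $q_n^{(i)}$ tend to $u$. The mappings $W$ and $S$ are built from continuous mappings, so $Wu=Su=u$. Lemma 3.1(ii) gives $R_iu=G_iu=u$, that is, $t_iu=u$ and $u\in VI(D,B_i)$ for all $i$. Moreover,
$$\operatorname{dist}(u,T_iu)\le\|u-q_n^{(i)}\|+H(T_iy_n,T_iu)\le\|u-q_n^{(i)}\|+L\|y_n-u\|\to0,$$
and $T_iu$ is closed. Thus $u\in\mathcal F$. Finally, letting $n\to\infty$ in (3.5) gives
$$\|u-x_1\|^2+\|v-u\|^2\le\|v-x_1\|^2\quad\text{for all }v\in\mathcal F,$$
so $u$ is the unique point of $\mathcal F$ nearest to $x_1$. □

**Remark 3.3** Theorem 3.2 contains [5, Theorem 3.2] for every $\lambda\le1-k$. The further assumptions made there, namely $\alpha_n^{(1)}\to0$, $\gamma_n^{(0)}\ge b$, $\eta<2\phi_i$, and that all weights lie in $(0,1)$, are not needed. For the same range of $\lambda$, Corollary 3.3 of [5] is the case $B_i=0$, and Corollary 3.4 of [5] is the case $N=1$, $\beta_1=\delta_1^1=1$.

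## 4 Applications to complementarity problems

The application in [5, Theorem 4.2] follows as it does there. When $D$ is a closed convex cone, put
$$CP(D,B)=\{u\in D:\langle Bu,u\rangle=0\text{ and }\langle Bu,v\rangle\ge0\text{ for all }v\in D\}.$$

**Corollary 4.1** *If $D$ is a nonempty closed convex cone, then Theorem 3.2 holds with $CP(D,B_i)$ in place of $VI(D,B_i)$, all other hypotheses (including $0<\lambda\le1-k$) being unchanged.*

*Proof* If $u\in VI(D,B_i)$, testing with $v=0$ and $v=2u$ gives $\langle B_iu,u\rangle=0$. Under this equality the inequalities defining the two sets coincide. Hence $VI(D,B_i)=CP(D,B_i)$. □

## 5 A numerical example

This section is not used in the proof. It shows that the range of $\lambda$ cannot be enlarged.

**Example 5.1** Let $0<k<1$ and $1-k<\lambda<1$. Take $X=D=\mathbb R$, $N=1$, $c=2/(1-k)$, and
$$t_1x=x-cx^+,\qquad T_1x=\{x\},\qquad B_1=0,$$
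where $x^+=\max\{x,0\}$. (The mapping $t_1$ is modelled on a piecewise linear example in [1].) Let $\phi_1=\eta=\beta_1=1$ and $\delta_1=(1,0,0)$. Choose $\alpha\in(0,1)$ with $\theta:=\alpha\lambda/(1-k)>1$, and set
$$\alpha_n^{(1)}=\frac{1-\alpha}{n+1},\qquad\alpha_n^{(2)}=\alpha,\qquad\alpha_n^{(3)}=\frac{n(1-\alpha)}{n+1},\qquad\gamma_n^{(0)}=\gamma_n^{(1)}=\frac12.$$
These data satisfy every printed hypothesis of [5, Theorem 3.2]. Nevertheless, for $x_1=1$, the sequence $\{x_n\}$ does not converge to $P_{\mathcal F}x_1$.

*Solution.* For $x,y\in\mathbb R$, put $d=x^+-y^+$. Since $(x-y)d\ge d^2$ and $c^2-2c=kc^2$,
$$|t_1x-t_1y|^2=|x-y|^2-2c(x-y)d+c^2d^2\le|x-y|^2+k(cd)^2.$$
The last term of (1.1) equals $2c^2x^+y^+\ge0$, so $t_1$ is $k$-strictly pseudononspreading. The other hypotheses are immediate. We have $\mathcal F=(-\infty,0]$, and so $P_{\mathcal F}x_1=0$.

Here $Wx=x-\lambda cx^+$ and $S=I$, so (3.2) gives $z_n=y_n=x_n-2\theta x_n^+$. Consequently,
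$$y_1=1-2\theta,\qquad C_2=(-\infty,1-\theta],\qquad x_2=1-\theta<0.$$
From then on $z_n=y_n=x_n$ and $C_{n+1}=C_n$. Thus $x_n=1-\theta\ne0$ for all $n\ge2$. For instance, $k=1/2$, $\lambda=3/4$ and $\alpha=4/5$ give $x_n=-1/5$ for all $n\ge2$. □
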